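# A Sharp Threshold for the Attenuation Factor in Inverse Reinforcement Learning for Expert-Learner Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-sum game inverse reinforcement learning (IRL), a learner selects its own attenuation factor $\gamma$ and seeks a state weight under which an expert's feedback gain is minimax optimal. In this paper, we ask which $\gamma$ it may select. The answer is a sharp threshold at $\sqrt2$ times the expert's factor $\gamma_T$. For every $\gamma\ge\sqrt2\gamma_T$, a suitable weight exists and can be computed in polynomial time. Both conclusions fail for every constant $1<c<\sqrt2$. First, there are experts for which no weight exists at $\gamma=c\gamma_T$, although the usual Riccati matching equations are solvable. Second, finding a suitable game with any $\gamma\le c\gamma_T$ is NP-hard. This holds with one control input, one disturbance, and exact knowledge of the dynamics, the expert's gain, its input weight and $\gamma_T$. Examples illustrate the results.

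## I. Introduction

An agent that rejects an antagonistic disturbance plays a zero-sum game [2]. Its cost contains a state weight, an input weight, and an attenuation factor that prices the disturbance. When this cost is unknown, inverse optimal control (IOC) and IRL try to reconstruct it from the agent's behavior.

Without a disturbance, linear-quadratic IOC is well understood. Kalman [3] gave a frequency-domain criterion, and the admissible weights are described by a linear matrix inequality (LMI) [4]. A data-driven convex formulation is given in [5]. Inverse problems of $H_\infty$ and minimax control are studied in [6], [7]. For differential games in which the gains of all players are given, the inverse problem is again convex [8].

Xue, Lian, Fan, Chai and Lewis [1] formulate an expert-learner game with two distinctive features. The worst-case disturbance gain is hidden, and the learner fixes an attenuation factor of its own before learning the state weight. Their solution condition is a pair of Riccati equations. It is classical that a game Riccati equation may have several positive definite solutions, of which only the minimal one is the game value [2]. We study the consequences for the learner's choice of $\gamma$.

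Our hardness proof is related to recent work on output feedback. Löfberg [9] proves that single-input static output feedback stabilization is NP-hard, using affine polynomial families and frequency separation; see also [10], [11]. We use both ideas. Those theorems do not apply directly, because here the candidate closed loops come from the solution set of a Riccati inequality that changes with $\gamma$.

This paper proves that the factor $\sqrt2$ guarantees existence and polynomial-time computation (Theorem 2). It then proves that this factor is optimal for existence (Theorem 3) and, unless P = NP, for computation (Theorem 4). The first result is a gain-margin argument of a classical kind [12]. The two matching lower bounds are the main contribution, and we know of no earlier result of either type for this inverse problem.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and the norm of a polynomial is that of its coefficient vector. We write $i=\sqrt{-1}$, and $X^*$ is the conjugate transpose. A matrix is *strictly unstable* if it has an eigenvalue with positive real part. The *size* of rational data is their bit length.

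## II. IRL Problem Formulation

### A. Minimax control

The expert and the learner share the dynamics
$$\dot x=Ax+Bu+Dd,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ d\in\mathbb R^z,$$
with $(A,B)$ controllable. For $Q>0$, $R>0$, $\gamma>0$ and a stabilizing policy $u=-Kx$, the worst-case cost is
$$J(K,x_0)=\sup_{d\in L_2}\int_0^\infty(x^TQx+u^TRu-\gamma^2d^Td)\,d\tau .$$
Define
$$\mathcal R_K(P)=(A-BK)^TP+P(A-BK)+Q+K^TRK+\gamma^{-2}PDD^TP.$$
We use two standard bounded real facts [2], [13].

- **(F1)** If $P=P^T$ and $\mathcal R_K(P)\le0$, then $J(K,x_0)\le x_0^TPx_0$.
- **(F2)** If $J(K,\cdot)$ is finite, then $J(K,x_0)=x_0^TP_Kx_0$, where $P_K>0$ is the minimal solution of $\mathcal R_K(P)=0$. The matrix $A-BK+\gamma^{-2}DD^TP_K$ is not strictly unstable.

### B. The learner's problem

Fix $R$ and a stabilizing expert gain $K_T$, and put $A_T=A-BK_T$.

**Definition 1.** A weight $Q>0$ *explains the expert at* $\gamma$ if, for every $x_0$, the cost $J(K_T,x_0)$ is finite and is minimal among all stabilizing gains. The *value matrix* of the explanation is $P_{K_T}$. The set of $\gamma$ at which an explanation exists is denoted by $\Gamma$. □

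**Assumption 1.** Some unknown $Q_T>0$ explains the expert at some $\gamma_T$.

The learner knows $A,B,D,K_T$ and the expert's input weight $R$. It selects $\gamma$ and seeks an explanation. For $m=1$, selecting a different $R$ only rescales the cost, so the results then apply to $\gamma/\sqrt R$.

## III. Model-Based IRL Above the Threshold

In this section, we give conditions for an explanation and derive a learning rule from them.

### A. Conditions for an explanation

For symmetric $P$, define
$$Q_\gamma(P)=-A_T^TP-PA_T-K_T^TRK_T-\gamma^{-2}PDD^TP,\qquad F_\gamma(P)=A_T+\gamma^{-2}DD^TP.$$
Call $P$ *feasible at* $\gamma$ if
$$B^TP=RK_T,\qquad Q_\gamma(P)>0. \tag{1}$$
With $Q=Q_\gamma(P)$, this convex condition is equivalent to the matching equations of [1, Theorem 1].

**Theorem 1.** i) If $Q$ explains the expert at $\gamma$ with value matrix $P$, then $P$ is feasible, $Q=Q_\gamma(P)$, and $F_\gamma(P)$ is not strictly unstable.

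ii) If $P$ is feasible at $\gamma$ and $F_\gamma(P)$ is Hurwitz, then $Q_\gamma(P)$ explains the expert at $\gamma$ with value matrix $P$.

**Proof:** i) Put $K'=R^{-1}B^TP$. By (F2) and completion of squares,
$$\mathcal R_{K'}(P)=-(K'-K_T)^TR(K'-K_T)\le0 .$$
Since $P,Q>0$, the gain $K'$ is stabilizing. By (F1), $P_{K'}\le P$, and optimality of $K_T$ forces equality. Thus $\mathcal R_{K'}(P)=0$, so $K'=K_T$. The remaining claims follow from (F2).

ii) Put $Q=Q_\gamma(P)$ and $F=F_\gamma(P)$. By (F1), $J(K_T,x_0)\le x_0^TPx_0$. Let
$$x_o=e^{F\tau}x_0,\qquad u_o=-K_Tx_o,\qquad d_o=\gamma^{-2}D^TPx_o .$$
This trajectory has cost $x_0^TPx_0$, and $d_o\in L_2$.

Apply the same signal $d_o$ against any stabilizing $K$, and write the response as $(x_o+\tilde x,u_o+\tilde u)$. Then $\dot{\tilde x}=A\tilde x+B\tilde u$ and $\tilde x(0)=0$. Since $F^TP+PA=-Q$,
$$\frac{d}{d\tau}(x_o^TP\tilde x)=-x_o^TQ\tilde x-u_o^TR\tilde u .$$
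The cross terms in the cost therefore integrate to zero. The remaining terms give $J(K,x_0)\ge x_0^TPx_0$. □

We also need a standard bound, which holds equally for complex matrices.

**Lemma 1.** Let $A_T$ be Hurwitz, $\Sigma\ge0$, and $A_TW+WA_T^T+\Sigma=0$. If $X$ is symmetric and $A_T^TX+XA_T+X\Sigma X<0$, then $X>0$ and $W\le X^{-1}$.

**Proof:** Lyapunov's theorem gives $X>0$. Multiply the inequality by $X^{-1}$ on both sides, subtract the equation for $W$, and apply Lyapunov's theorem to $X^{-1}-W$. □

### B. Learning rule

The rule solves (1) against a stronger adversary than the one selected.

> **Algorithm 1.** IRL with an attenuation margin.
>
> **Step 1:** Select $\gamma>0$.
>
> **Step 2 (Value matrix):** Find $P$ that is feasible at $\gamma/\sqrt2$.
>
> **Step 3 (State weight):** Return $P$ and $Q=Q_\gamma(P)$.

**Theorem 2.** i) Every output of Algorithm 1 explains the expert at $\gamma$.

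ii) Step 2 has a solution whenever $\gamma\ge\sqrt2\gamma_T$.

iii) In that case, given rational $A,B,D,K_T,R,\gamma^2$ and a rational $\mu>0$ with $Q_T\ge\mu I$, a rational output can be computed in polynomial time.

**Proof:** i) We have $Q_\gamma(P)\ge Q_{\gamma/\sqrt2}(P)>0$, $P>0$, and
$$F_\gamma(P)^TP+PF_\gamma(P)=-Q_{\gamma/\sqrt2}(P)-K_T^TRK_T<0 .$$
Hence Theorem 1 ii) applies.

ii) By Theorem 1 i), the expert's value matrix $P_T$ satisfies $B^TP_T=RK_T$ and $Q_{\gamma/\sqrt2}(P_T)\ge Q_T$.

iii) In the affine space $B^TP=RK_T$, consider the convex set $Q_{\gamma/\sqrt2}(P)\ge\mu I/2$. Lemma 1 with $\Sigma=BR^{-1}B^T$ bounds it by $0<P\le W^{-1}$, where $W>0$ is rational of polynomial size. It contains a relative ball about $P_T$ of radius $2^{-\mathrm{poly}}$. It is described by a rational LMI, so the ellipsoid method [14] finds a rational point in it in polynomial time. □

**Remark 1.** Let $(P,Q,L)$ solve the equations of [1], with $L=\gamma^{-2}D^TP$. By Theorem 2 i), the inequality $Q>\gamma^2L^TL$ certifies that $Q$ is an explanation. This test requires no model.

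## IV. Non-Existence Below the Threshold

Feasibility is preserved when $\gamma$ increases. We now show that the existence of an explanation is not.

Fix $1<c<\sqrt2$. Since $\cos^N(\pi/N)\to1$, we can fix $N\ge3$ with
$$\chi:=\cos(\pi/N)-(c^2-1)^{1/N}>0 .$$
Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector. Let $U$ have ones strictly above the diagonal and zeros elsewhere. For $\theta>0$, put $U_\theta=U-\theta I$. The pair $(U_\theta,\mathbf 1)$ is controllable, because $U$ is nilpotent and $U^{N-1}\mathbf 1\neq0$. Moreover,
$$-U_\theta^T-U_\theta+\mathbf{11}^T=(1+2\theta)I. \tag{2}$$

**Lemma 2.** For $0<\gamma\le c$, the matrix $U_\theta+(\gamma^{-2}-1)\mathbf{11}^T$ has an eigenvalue with real part at least
$$\frac{\chi}{4}\,|1-\gamma^2|^{1/N}-\theta .$$

**Proof:** The characteristic polynomial is affine in $t=\gamma^{-2}$. The matrix is triangular at $t=0$ and $t=1$, so this polynomial is
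$$t(s+\theta)^N+(1-t)(s+\theta+1)^N .$$
Its roots are
$$s=\frac{w}{1-w}-\theta,\qquad w^N=1-\gamma^2 . \tag{3}$$
Put $\rho=|1-\gamma^2|^{1/N}<1$. If $\gamma\le1$, take $w=\rho$. Otherwise take $w=\rho e^{i\pi/N}$, for which
$$\operatorname{Re}\frac{w}{1-w}=\frac{\rho(\cos(\pi/N)-\rho)}{|1-w|^2}\ge\frac{\rho\chi}{4}.\qquad\square$$

**Theorem 3.** For any $1<c_0\le c<\sqrt2$, there is an expert with $m=z=1$ and $\gamma_T=1$ such that (1) is solvable for every $\gamma\ge1$, but $\Gamma\cap[c_0,c]=\emptyset$. In particular, $\Gamma$ need not be an interval.

**Proof:** Take
$$D=\mathbf 1,\quad B=\mathbf 1/N,\quad R=1,\quad K_T=B^T,\quad A=U_\theta-\mathbf{11}^T+BK_T. \tag{4}$$
By (2), $Q_1(I)=(1+2\theta)I-\mathbf{11}^T/N^2>0$. Thus $I$ is feasible at every $\gamma\ge1$. At $\gamma=1$ we have $F_\gamma(I)=U_\theta$, which is Hurwitz, so $1\in\Gamma$.

Every feasible $P$ satisfies $\mathbf 1^TP=\mathbf 1^T$, and hence $F_\gamma(P)=U_\theta+(\gamma^{-2}-1)\mathbf{11}^T$. Choose $\theta<\frac\chi4(c_0^2-1)^{1/N}$. By Lemma 2, this matrix is strictly unstable for all $\gamma\in[c_0,c]$. Theorem 1 i) completes the proof. □

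**Remark 2.** Every feasible $P$ gives a fixed point of the iteration in [1]. Theorem 3 shows that such a fixed point need not make the expert minimax optimal, even when $Q>0$ and $\gamma>\gamma_T$. To imply optimality in the sense of Definition 1, [1, Theorem 4] needs an additional condition such as that of Remark 1.

## V. Complexity Analysis Below the Threshold

A learner who knows $\gamma_T$ can select $\gamma=\gamma_T$, where an explanation certainly exists. We show that finding one is NP-hard, even if every $\gamma\le c\gamma_T$ is allowed.

We reduce from PARTITION [15]. An instance consists of positive integers $a_1,\dots,a_M$ with $M\ge2$. It is *solvable* if $\sum_j\pm a_j=0$ for some choice of signs.

The construction selects seven small positive rationals in the order
$$\delta,\ \epsilon,\ \kappa,\ \mu,\ \theta,\ 1/\Omega,\ \beta .$$
At each stage, constants in $O(\cdot)$ depend only on the data constructed earlier, and are at most $2^{\mathrm{poly}}$ in the size of those data. These bounds come from Cramer's rule. For example, a rational Hurwitz matrix has a Lyapunov certificate of polynomial size, so it stays Hurwitz under perturbations of norm $2^{-\mathrm{poly}}$. Each parameter thus needs polynomially many bits. Since the number of stages is fixed, the whole construction has polynomial size.

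### A. Encoding by polynomials

We need a version of the hardness of affine polynomial families [9] with a special structure and a margin.

**Lemma 3.** Put $k=2M-2$ and $n_0=8M+k$. In polynomial time one can compute $\kappa>0$ and coprime monic rational polynomials $g,\sigma$, of degrees $8M$ and $n_0$, with the following properties.

i) If the instance is solvable, then $\sigma+qg$ is Hurwitz for some rational $q$ of polynomial size with $\deg q<k$ and $\|q\|\le1/10$.

ii) Otherwise, $\sigma+qg+e$ is not Hurwitz for any real $q,e$ with $\deg q<k$, $\deg e<n_0$ and $\|e\|\le\kappa^2$.

**Proof:** **1) Coordinates.** Put
$$\psi(s)=\prod_{j=1}^M(s^2+j^2),\qquad w_j=\frac{M}{\prod_{l\ne j}(l^2-j^2)} .$$
For a monic real $p$ of degree $k$, the residue of $2Msp/\psi$ at $s=ij$ is
$$\zeta_j=w_jp(ij)=:\xi_j+i\eta_j .$$
Evaluating the partial fraction expansion at infinity and at zero gives
$$\sum_j\xi_j=M,\qquad \sum_j\eta_j/j=0. \tag{5}$$
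Conversely, every vector $(\zeta_j)$ satisfying (5) determines such a $p$ by a real-linear formula.

The monic even polynomial $E=\psi'/(2Ms)$ has all coordinates equal to $1$. By Rolle's theorem, its roots are simple and imaginary. The polynomial $p_0=E+E'$ is Hurwitz: in the closed right half-plane, $\operatorname{Re}(E'/E)\ge0$ away from the roots of $E$, and $E'\ne0$ at those roots. Since $E'$ is odd, the coordinates of $p_0$ have the form $1+i\eta_j^0$.

Put $\eta_j^\pm=\eta_j^0\pm\delta ja_j$. By (5), each solution of the instance determines a polynomial $p$ with coordinates $1+i\eta_j^\pm$. Call it a *witness*. Choose $\delta$ so that $\delta ja_j\le1/(2M)$ for all $j$, and every witness is Hurwitz and within $1/10$ of $p_0$.

**2) Inequalities.** For $\zeta=\xi+i\eta$, define
$$H_{j1}=\eta-\eta_j^-\xi,\qquad H_{j2}=\eta_j^+\xi-\eta,$$
$$H_{j3}=|\zeta|^2-(\eta_j^++\eta_j^-)\eta+(\eta_j^+\eta_j^--1)\xi,\qquad H_{j4}=-H_{j3}.$$
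All four are nonnegative at both points $1+i\eta_j^\pm$. For $\xi\neq0$ and $r=\eta/\xi$,
$$H_{j3}=\xi\big[(1+r^2)(\xi-1)-(\eta_j^+-r)(r-\eta_j^-)\big]. \tag{6}$$
For $l=1,\dots,4$, put $\omega_{jl}=j+l\epsilon^2$. Let $G_{jl}(p)$ be the value of $H_{jl}+\epsilon\xi$ at $\zeta=w_jp(i\omega_{jl})$. For small $\epsilon$, every witness satisfies
$$G_{jl}(p)\ge\epsilon-O(\epsilon^2)\ge\epsilon/2 . \tag{7}$$

Conversely, we claim that for small $\epsilon$ the instance is solvable whenever a monic real $p$ of degree $k$ satisfies
$$G_{jl}(p)\ge-\epsilon\|p\|^2\qquad\text{for all }j,l. \tag{8}$$
Since $\|p\|\ge1$, (8) gives $H_{jl}(\zeta_j)\ge-O(\epsilon)\|p\|^2$. The case $l=4$ gives
$$|\zeta_j|^2\le O(\|p\|)+O(\epsilon)\|p\|^2.$$
As $\|p\|=O(\max_j|\zeta_j|)$, it follows that $\|p\|=O(1)$.

Suppose $\xi_j\ge1/2$. By the cases $l=1,2$, the ratio $r_j=\eta_j/\xi_j$ is within $O(\epsilon)$ of $[\eta_j^-,\eta_j^+]$. By the cases $l=3,4$ and (6),
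$$\xi_j-1=\frac{(\eta_j^+-r_j)(r_j-\eta_j^-)}{1+r_j^2}+O(\epsilon). \tag{9}$$
The fraction is at most $1/(4M^2)$. Hence $\xi_j\le1+1/(2M)$ for every $j$, and (5) rules out any $\xi_j<1/2$.

Thus (9) holds for all $j$. Its fractions are each at least $-O(\epsilon)$, and by (5) they sum to $O(\epsilon)$. So each is $O(\epsilon)$, which gives $\xi_j=1+O(\epsilon)$ and $\eta_j=\eta_j^\pm+O(\epsilon)$ for suitable signs. The second equation of (5), applied to $p$ and $p_0$, now gives $\sum_j\pm a_j=O(\epsilon)$. This integer is zero for small $\epsilon$, which proves the claim.

**3) Stability.** With $y=p(i\omega_{jl})$, we can write
$$G_{jl}(p)=\operatorname{Re}\big[(\alpha_{jl}y+\phi_{jl})\bar y\big],\qquad \alpha_{jl}\in\mathbb Q,\quad \phi_{jl}\in\mathbb Q(i).$$
Here $\phi_{jl}\ne0$. This is clear for $l=1,2$. For $l=3,4$, note that $\eta_j^++\eta_j^-=0$ implies $\eta_j^+\eta_j^--1\le-1$.

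Put $\Pi=\prod_{j,l}(s^2+\omega_{jl}^2)$. Interpolate real polynomials $f_1,f_0$ of degree less than $8M$ with $f_1=\alpha_{jl}\Pi'$ and $f_0=\phi_{jl}\Pi'$ at each $i\omega_{jl}$. Define
$$g=\Pi+\kappa f_1,\qquad \sigma=gp_0+\kappa f_0 .$$
Since $f_0$ is coprime to $\Pi$, the polynomials $g$ and $\sigma$ are coprime for small $\kappa$. For $p=p_0+q$,
$$h:=\sigma+qg+e=\Pi p+\kappa(f_1p+f_0)+e .$$

Let $p$ be a witness and $e=0$. For small $\kappa$, the roots of $h$ near those of $p$ remain stable. The simple root $i\omega_{jl}$ of $\Pi p$ moves to a point with real part $-\kappa G_{jl}(p)/|y|^2+O(\kappa^2)$. This is negative by (7), which proves i).

Now let $h$ be Hurwitz, with $q,e$ as in ii). On the imaginary axis, $\operatorname{Re}(h'/h)>0$, as one sees by summing over the roots. At $i\omega_{jl}$,
$$h=\kappa\Pi'(\alpha_{jl}y+\phi_{jl})+O(\kappa^2),\qquad h'=\Pi'y+O(\kappa)\|p\|.$$
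Therefore
$$0<\operatorname{Re}(h\overline{h'})=\kappa|\Pi'|^2\big(G_{jl}(p)+O(\kappa)\|p\|^2\big).$$
For small $\kappa$ this implies (8), so the instance is solvable. This proves ii). □

### B. Realization with one input

A single input prescribes $P$ on only one vector. We obtain the other constraints of Lemma 3 by making the state weight nearly singular.

**Lemma 4.** In polynomial time one can compute a rational controllable pair $(F_0,D_0)$ of order $n_0$ with $D_0$ a column, a column $b_0$, a matrix $P_0>0$, and $\mu\in(0,1)$, such that
$$S_0:=-F_0^TP_0-P_0F_0+P_0D_0D_0^TP_0\ge\mu I .$$
For real symmetric $\Delta$, put $\mathcal S_0(\Delta)=S_0-F_0^T\Delta-\Delta F_0-\Delta D_0D_0^T\Delta$. The following hold.

i) If the instance is solvable, some rational $\Delta$ of polynomial size has $\Delta b_0=0$, $\mathcal S_0(\Delta)\ge\mu I$, and $F_0+D_0D_0^T\Delta$ Hurwitz.

ii) Suppose the instance is not solvable, $\|\Delta b_0\|\le\mu$, and $\mathcal S_0(\Delta)\ge-\mu I$. Then no real monic polynomial of degree $n_0$ within $\kappa^2/2$ of the characteristic polynomial of $F_0+D_0D_0^T\Delta$ is Hurwitz.

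**Proof:** Take the companion pair with
$$(sI-F_0)^{-1}D_0=(1,s,\dots,s^{n_0-1})^T/\sigma(s).$$
Identify a row $\ell$ with the polynomial having those coefficients. Then $\ell F_0$ is $s\ell$ modulo $\sigma$, the number $\ell D_0$ is the coefficient of $s^{n_0-1}$, and
$$\det(sI-F_0-D_0\ell)=\sigma-\ell. \tag{10}$$
Let $g_0$ be the row of $g$, and put $g_j=g_0F_0^j$. For $j<k$, this is the row of $s^jg$. In particular, $g_{k-1}D_0=1$.

By coprimality, $g(F_0)$ is invertible. For a polynomial $h$, put $v(h)=h(F_0)g(F_0)^{-1}D_0$. Then $g_jv(h)$ is the coefficient of $s^{n_0-1}$ in $s^jh$ modulo $\sigma$. Define
$$\varpi(s)=\prod_{|l|<4M}(s-il),\qquad b_0=v(\varpi),\qquad v_l=v\big(\varpi/(s-il)\big),$$
where $l$ runs over integers. Counting degrees gives
$$(F_0-ilI)v_l=b_0,\qquad g_jv_l=0\ \ (j\le k),\qquad g_jb_0=0\ \ (j<k). \tag{11}$$
By controllability, the $8M$ vectors $b_0,v_l$ are independent. The rows annihilating all of them are therefore exactly the combinations of $g_0,\dots,g_{k-1}$.

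Put $\bar S=\sum_{j=0}^kg_j^Tg_j$, and choose a rational $P_0>0$ with
$$\mu I\le S_0-\bar S\le3\mu I. \tag{12}$$
To obtain it, approximate the stabilizing solution of the ordinary Riccati equation
$$F_0^TP+PF_0-PD_0D_0^TP+\bar S+2\mu I=0.$$
That solution is the greatest element of the convex set of $P\ge0$ for which the left side is positive semidefinite [13]. The set contains a ball of radius $2^{-\mathrm{poly}}$ about a small multiple of $I$. It is bounded by the cost matrix of any rational stabilizing gain. Maximizing the trace by the ellipsoid method therefore gives (12) in polynomial time.

**i) Solvable instances.** Take $q$ from Lemma 3, let $\ell$ be the row of $-qg$, and put
$$\Delta=g_{k-1}^T\ell+\ell^Tg_{k-1}-(\ell D_0)g_{k-1}^Tg_{k-1}.$$
Then $D_0^T\Delta=\ell$ and $\Delta b_0=0$, and the closed loop is Hurwitz by (10). The matrix $F_0^T\Delta+\Delta F_0+\ell^T\ell$ is a quadratic form in $g_0,\dots,g_k$ whose coefficient matrix has norm at most $6\|q\|+\|q\|^2<1$. It is thus at most $\bar S$, and (12) gives $\mathcal S_0(\Delta)\ge\mu I$.

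**ii) Unsolvable instances.** Put $\ell=D_0^T\Delta$. By (11),
$$v_l^*(F_0^T\Delta+\Delta F_0)v_l=2\operatorname{Re}(v_l^*\Delta b_0),\qquad \bar Sv_l=0.$$
Evaluating $\mathcal S_0(\Delta)\ge-\mu I$ at $v_l$ and using (12) gives
$$|\ell v_l|^2\le4\mu\|v_l\|^2+2\mu\|v_l\|.$$
Also $|\ell b_0|\le\mu$. Hence $\ell=-qg+O(\sqrt\mu)$ for a real $q$ with $\deg q<k$. Choose $\mu$ so that this error is at most $\kappa^2/2$, and apply (10) and Lemma 3 ii). □

### C. Hardness up to the threshold

We now attach the system of Section IV at a distant frequency. It forces every explanation with $\gamma\le c$ to have $\gamma$ very close to $1$, where Lemma 4 applies.

**Theorem 4.** Fix $1<c<\sqrt2$. From a PARTITION instance one can compute in polynomial time rational $A,B,D,K_T$ and $\mu>0$, with $m=z=1$, $R=1$, $(A,B)$ controllable and $A_T$ Hurwitz, such that:

i) $[\sqrt2,\infty)\subset\Gamma$.

ii) If the instance is solvable, some $Q\ge\mu I/2$ explains the expert at $\gamma=1$.

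iii) Otherwise, $F_\gamma(P)$ is strictly unstable for every $0<\gamma\le c$ and every $P$ feasible at $\gamma$.

Consequently, it is NP-hard to distinguish $1\in\Gamma$ from $\Gamma\cap(0,c]=\emptyset$.

**Proof:** **Construction.** We use three blocks, indexed by $j\in\{0,1,-1\}$. Block $0$ is given by Lemma 4. For $j=\pm1$, put
$$F_j=U_\theta,\qquad b_j=D_j=\mathbf 1,\qquad P_j=I,\qquad S_j=(1+2\theta)I .$$
By (2) and Lemma 4, each $A_j=F_j-D_jD_j^TP_j$ satisfies $A_j^TP_j+P_jA_j<0$, so it is Hurwitz. The controllability Gramian $W_j$ of $(A_j,D_j)$ is positive definite.

Let $b$ and $D$ stack the columns $b_j$ and $D_j$. Put $\Lambda=\operatorname{diag}(0,I,-I)$ and $F=\operatorname{diag}(F_j)+i\Omega\Lambda$. Define a Hermitian matrix $\hat P$ by
$$\hat P_{jj}=P_j,\qquad \hat P_{jl}=\frac{P_jD_jD_l^TP_l}{i(l-j)\Omega}\quad(j\ne l).$$
Both $F$ and $\hat P$ have the symmetry $X_{-j,-l}=\overline{X_{jl}}$. On states $(x,y,\bar y)$ with $x$ real, these data therefore define a real rational system and quadratic form in the coordinates $(x,\operatorname{Re}y,\operatorname{Im}y)$. Real symmetric forms correspond to Hermitian matrices with this symmetry, whose $00$ blocks are real. We compute in the complex coordinates. A bound $Q\ge\mu I/2$ is preserved on passing to the real ones.

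The off-diagonal blocks of $\hat P$ were chosen so that
$$S:=-F^*\hat P-\hat PF+\hat PDD^*\hat P=\operatorname{diag}(S_j)+O(1/\Omega).$$
For large $\Omega$, both $\hat P$ and $S$ are positive definite. Put $A_T=F-DD^*\hat P$. Then
$$A_T^*\hat P+\hat PA_T+\hat PDD^*\hat P=-S,$$
so $A_T$ is Hurwitz.

Let $W$ be the Gramian of $(A_T,D)$. Lemma 1 gives $W\le\hat P^{-1}=O(1)$. Since $A_T=i\Omega\Lambda+O(1)$, the off-diagonal blocks of the Gramian equation give $W_{jl}=O(1/\Omega)$ for $j\ne l$. Its diagonal blocks then give
$$W=\operatorname{diag}(W_j)+O(1/\Omega)>0. \tag{13}$$
In particular, $(A_T,D)$ is controllable.

Finally, put
$$b'=b+\beta D,\qquad B=\beta b',\qquad K_T=B^*\hat P,\qquad A=A_T+BK_T .$$
The controllability determinant of $(A_T,b')$ is a polynomial in $\beta$ of degree exactly $n$. Trying $n+1$ small values $\beta\le1/\Omega$ therefore yields a controllable pair $(A,B)$.

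For any $\gamma$ and $P$, write $t=\gamma^{-2}$ and $tP=\hat P+\Delta$. Put $\mathcal S(\Delta)=S-F^*\Delta-\Delta F-\Delta DD^*\Delta$. Substitution gives
$$B^*P=K_T\iff\Delta b'=(t-1)\hat Pb', \tag{14}$$
$$tQ_\gamma(P)=\mathcal S(\Delta)-tK_T^*K_T,\qquad F_\gamma(P)=F+DD^*\Delta. \tag{15}$$

**i) Large attenuation factors.** For small $\beta$, we have $S>K_T^*K_T$. Thus $\hat P$ is feasible at every $\gamma\ge1$, and Theorem 2 i) applies.

**ii) Solvable instances.** Take $t=1$ and $\Delta=\operatorname{diag}(\Delta_0,0,0)$, with $\Delta_0$ from Lemma 4 i). Then $\Delta b=0$ and
$$\mathcal S(\Delta)=\operatorname{diag}\big(\mathcal S_0(\Delta_0),S_1,S_{-1}\big)+O(1/\Omega)\ge\tfrac34\mu I .$$
The matrix $F+DD^*\Delta$ is block triangular with Hurwitz diagonal blocks.

Multiply $\Delta$ on both sides by the orthogonal projector onto $(b')^\perp$. This preserves the symmetry, enforces (14), and changes $\Delta$ by $O(\beta)$. Since $\beta$ is chosen last, the closed loop remains Hurwitz, and (15) gives $Q_1(P)\ge\mu I/2$. Theorem 1 ii) applies.

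**iii) Unsolvable instances.** Suppose that $\gamma\le c$, that $P$ is feasible, and that $F_\gamma(P)$ is not strictly unstable.

First we decouple the blocks. Lemma 1, with $X=tP$ and $\Sigma=DD^*$, gives $0<tP\le W^{-1}$. By (13) and (14), $\Delta=O(1)$ and $t=O(1)$. Moreover, for large $\Omega$,
$$\|\Delta_{00}\|\le\|P_0\|+\|W_0^{-1}\|+1, \tag{16}$$
and this bound does not depend on $\theta$.

By (15), the matrix
$$\mathcal S(\Delta)=i\Omega(\Lambda\Delta-\Delta\Lambda)+O(1)$$
is positive definite. A commutator has zero trace, so the trace of $\mathcal S(\Delta)$, and hence its norm, is $O(1)$. It follows that $\Delta_{jl}=O(1/\Omega)$ for $j\ne l$. Consequently,
$$\Delta_{jj}b_j=(t-1)P_jb_j+O(1/\Omega),\qquad \mathcal S_0(\Delta_{00})\ge-O(1/\Omega)I. \tag{17}$$
Thus $F_\gamma(P)=i\Omega\Lambda+Z$, where $Z=O(1)$ and $Z_{jj}=C_j+O(1/\Omega)$, with
$$C_0=F_0+D_0D_0^T\Delta_{00},\qquad C_{\pm1}=U_\theta+(t-1)\mathbf{11}^T .$$

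Next we show that every eigenvalue $s$ of every $C_j$ has $\operatorname{Re}s<\theta$. Let $n_j$ be the order of $C_j$, and consider
$$\det\big((s+ij\Omega)I-F_\gamma(P)\big).$$
Divide the rows outside block $j$ by $\Omega$. The resulting matrix is within $O(1/\Omega)$ of a bounded block triangular matrix with the singular diagonal block $sI-C_j$. So the determinant is $O(\Omega^{n-n_j-1})$.

On the other hand, by Gershgorin's theorem, exactly $n_l$ eigenvalues of $F_\gamma(P)$ lie within $O(1)$ of $il\Omega$, for each $l\in\{0,\pm1\}$. All have nonpositive real part. If $\operatorname{Re}s\ge\theta$, the determinant therefore has modulus at least $\theta^{n_j}(\Omega/2)^{n-n_j}$. This is impossible for large $\Omega$.

Applying Lemma 2 to $C_1$ now gives $|1-\gamma^2|<(8\theta/\chi)^N$. Hence $|t-1|\le\theta$ for small $\theta$. By (17), for small $\theta$ and large $\Omega$,
$$\|\Delta_{00}b_0\|\le\mu,\qquad\mathcal S_0(\Delta_{00})\ge-\mu I.$$
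However, $C_0-\theta I$ is Hurwitz. By (16), for small $\theta$ its characteristic polynomial is within $\kappa^2/2$ of that of $C_0$. This contradicts Lemma 4 ii).

The final assertion follows from ii), iii) and Theorem 1 i). □

**Corollary 1.** Fix $c\ge1$. A learner receives rational $A,B,D,K_T,R,\gamma_T^2$ and $\mu>0$, with the promise that some $Q_T\ge\mu I$ explains the expert at $\gamma_T$. It must return a rational $\gamma^2\le c^2\gamma_T^2$, together with a rational explanation at $\gamma$ and its rational value matrix. This problem is solvable in polynomial time if $c\ge\sqrt2$. It is NP-hard if $c<\sqrt2$, even for $m=z=1$.

**Proof:** For $c\ge\sqrt2$, apply Theorem 2 with $\gamma^2=2\gamma_T^2$.

For hardness, we may assume $1<c<\sqrt2$. Run a proposed algorithm, within its time bound, on the data of Theorem 4 with $\gamma_T=1$ and lower bound $\mu/2$. Check that $0<\gamma\le c$, that the returned $P$ is feasible, and that $F_\gamma(P)$ is not strictly unstable. We may enlarge $c$ to be rational, so these checks take polynomial time, the last by exact Routh-Sturm root counting. They succeed on solvable instances by Theorem 1 i). They cannot all succeed on unsolvable instances by Theorem 4 iii). □

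**Remark 3.** The hidden disturbance gain is the source of the difficulty. Suppose $L_T=\gamma_T^{-2}D^TP_T$ is also given and $A_T+DL_T$ is Hurwitz. Adding the linear constraint $D^TP=\gamma_T^2L_T$ to (1) fixes $F_{\gamma_T}(P)$, and the problem becomes convex, as in [8].

## VI. Examples

The following examples are computed by hand.

### A. A spurious cost

Take $A=-1$ and $B=D=R=K_T=1$. The weight $Q_T=2$ explains this expert at $\gamma_T=1$.

At $\gamma=2/3$, condition (1) gives $P=1$ and $Q=3/4$. The game Riccati equation for this weight is $5P^2-8P+3=0$, with roots $1$ and $3/5$. The stabilizing root is $3/5$. A learner who optimizes the recovered cost therefore obtains the gain $3/5$ rather than the expert's gain $1$.

### B. A disconnected set of attenuation factors

Take (4) with $N=3$ and $\theta=1/14$. For $\gamma\ge1$, put $\rho=(\gamma^2-1)^{1/3}$. By (3), one eigenvalue of $F_\gamma(P)$ is negative, and the other two have real part
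$$\frac{(1-3\rho)(5\rho-1)}{14(1-\rho+\rho^2)} .$$
Explanations therefore exist for $1\le\gamma^2<126/125$ and for $\gamma^2>28/27$. None exists for $126/125<\gamma^2<28/27$.

### C. The experiment of Xue et al.

The single-input simulation in [1] uses $(R_T,\gamma_T)=(2,3)$ for the expert and $(R,\gamma)=(1,40)$ for the learner. After normalizing the input weights, the ratio of the attenuation factors is $40\sqrt2/3\approx18.9$. That experiment lies well inside the range covered by Theorem 2.

## VII. Conclusion

This paper determines how large an attenuation factor a learner must allow in an expert-learner zero-sum game. From $\sqrt2\gamma_T$ upward, a cost that makes the expert minimax optimal always exists and is found by one LMI. No smaller constant guarantees existence, and no smaller constant permits a polynomial-time algorithm unless P = NP. The hardness result concerns exact reproduction of the gain and uses exponentially small margins. It leaves open approximate imitation and algorithms whose running time depends on conditioning.

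## References

[1] W. Xue, B. Lian, J. Fan, T. Chai, and F. L. Lewis, "Data-driven inverse reinforcement learning for expert-learner zero-sum games," arXiv:2301.01997, 2023.

[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[3] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[4] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[5] D. C. Nguyen and P. N. Dao, "Data-driven inverse reinforcement learning of linear systems with model uncertainty: A convex optimization view," arXiv:2605.09164, 2026.

[6] T. Fujii and P. P. Khargonekar, "Inverse problems in $H_\infty$ control theory and linear-quadratic differential games," in *Proc. IEEE Conf. Decision and Control*, 1988.

[7] M. M. Kogan, "Solution of inverse minimax and minimax-robust control problems," *Autom. Remote Control*, vol. 59, no. 3, pp. 375–383, 1998.

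[8] Y. Huang, T. Zhang, and Q. Zhu, "The inverse problem of linear-quadratic differential games: When is a control strategies profile Nash?" arXiv:2207.05303, 2022.

[9] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[10] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[11] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[12] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[13] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford Univ. Press, 1995.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
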